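# Optimal History-dependent Retrieval in Randomly Diluted Networks with Low Activity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Meilijson and Ruppin showed that two iterations of a Hebbian network improve when the neurons use their history and the active ones are well chosen. We determine how far this improvement can go. Each synapse is present with a fixed probability $\kappa\in(0,1)$, the number of active neurons is proportional to the number $m$ of memories, and the network size is much larger than $m$ but polynomial in it.

Suppose a neuron receives $n_k$ spikes in iteration $k$, spikes are dichotomous, and repeated firing is negligible. For every fixed number $T\ge2$ of iterations, the best performance over all activation and decision rules is that of a single Bayesian iteration with

$$n^*=\frac{n_1}{1-\kappa}+\frac{n_2+\dots+n_{T-1}}{\epsilon^2(1-\kappa)}+\frac{n_T}{\epsilon^2}$$

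spikes, where $\epsilon$ is the initial overlap. We then allow arbitrarily many iterations, graded signals and repeated firing, with decisions based on a bounded number of thresholded generalized fields. With $n$ active presynaptic neurons per neuron, the optimum is $n^*=n/(\epsilon^2(1-\kappa))$, and three iterations attain it.

## 1 Introduction

In an attractor network with low activity, a few active neurons must convey a memory to all the others. Meilijson and Ruppin [1] treated each neuron as a Bayesian observer who combines its input fields into a *generalized field*. Under a working assumption of normality, they expressed the performance of two iterations through an effective number $n^*$ of updating neurons, and compared several rules for choosing the active neurons. The best was a *hybrid* rule, in which the most confident neurons signal against their belief. They also suggested that splitting the activity into ever more iterations should keep improving retrieval.

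We ask for the best performance that a given amount of activity can buy, over all rules and all numbers of iterations.

The model is as follows. Neuron $i\le N$ has a memory vector $x_i=(\xi_i,y_i)$, where $\xi_i$ is its entry in the true memory and $y_i$ lists its entries in $m$ other memories. The $x_i$ are independent and uniform on $\{\pm1\}^{m+1}$, and the Hebbian weights are $W_{ij}=\langle x_i,x_j\rangle$. The initial state $X_i$ is obtained by flipping $\xi_i$ independently with probability $(1-\epsilon)/2$.

The indicator $I_{ij}$ of a synapse from $j$ to $i$ has mean $\kappa$ (the ratio $K/N$ of [1]), and $I_{ii}=0$. The pairs $(I_{ij},I_{ji})$ are independent of each other and of everything else. Dependence within a pair, or *reflexivity*, is arbitrary. For $c\in\mathbb R^N$ put

$$F_i(c)=\sum_j c_jI_{ij}W_{ij}.$$

If $s^{(k)}$ is the vector of signals in iteration $k$, the input field is $f_i^{(k)}=F_i(s^{(k)})$. A linear combination of input fields is again of the form $F_i(c)$. Performance is measured by the *similarity*, the fraction of neurons whose final state is $\xi_i$.

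All results concern the low-activity limit

$$\epsilon,\kappa\in(0,1)\text{ fixed},\qquad m\to\infty,\qquad N/m\to\infty,\qquad N\le m^{O(1)}. \tag{1}$$

The ratio $N/m$ may grow arbitrarily slowly. "With high probability" means with probability tending to one. Let $\gamma_0=\frac12\log\frac{1+\epsilon}{1-\epsilon}$ and

$$q(\Gamma)=\frac{1+\epsilon}2\,\Phi\Big(\sqrt\Gamma+\frac{\gamma_0}{\sqrt\Gamma}\Big)+\frac{1-\epsilon}2\,\Phi\Big(\sqrt\Gamma-\frac{\gamma_0}{\sqrt\Gamma}\Big),$$

where $\Phi$ is the standard normal distribution function. The performance $Q(\epsilon,m/n^*)$ of [1] equals $q(\epsilon^2n^*/m)$.

A *spiking dynamics with schedule* $(\nu_1,\dots,\nu_T)$, where $T$ and the $\nu_k>0$ are fixed, is any dynamics with the following properties.

1. The vector $s^{(k)}\in\{0,\pm1\}^N$ is a function of $X$, of the earlier fields of all neurons, and of an independent random seed.
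2. The number $L_k$ of neurons active in iteration $k$ satisfies $n_k/m\to\nu_k$ in probability, where $n_k=\kappa L_k$.
3. With high probability, only $o(m)$ neurons are active more than once.
4. A neuron that was never active takes the final state $d(X_i,f_i^{(1)},\dots,f_i^{(T)})$. The function $d$ is arbitrary, and may depend on the network size and the seed.

**Theorem 1.** *Assume (1), let $T\ge2$, and put*

$$\Gamma=\frac{\epsilon^2\nu_1+\nu_2+\dots+\nu_{T-1}}{1-\kappa}+\nu_T. \tag{2}$$

*(i) Every spiking dynamics with this schedule has similarity at most $q(\Gamma)+o(1)$ with high probability.*

*(ii) For some spiking dynamics with this schedule, the similarity tends to $q(\Gamma)$ in probability. In it each neuron fires at most once, and uses only a preassigned role, its initial state and its own fields.*

The second theorem removes all conditions on how the signals are produced, and restricts the final decision instead. A *threshold decision of order $r$* on a set $S$ of active neurons gives each $i\notin S$ the final state

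$$D\big(X_i,\ \mathbf 1\{F_i(c^1)>\theta_1\},\dots,\mathbf 1\{F_i(c^r)>\theta_r\}\big). \tag{3}$$

Here $D$ is any Boolean function and $c^1,\dots,c^r$ are real vectors supported on $S$. The Bayesian decision of [1] has order 2. So does the sign of any linear combination of $X_i$ and the input fields, whatever the number of iterations.

**Theorem 2.** *Assume (1) and fix $r\ge2$ and $\nu>0$. With high probability, simultaneously for all sets $S$ with $\kappa|S|\le\nu m$, every threshold decision of order $r$ on $S$ has similarity at most*

$$q\Big(\frac{\nu}{1-\kappa}\Big)+o(1).$$

*The bound is attained, up to $o(1)$, by three iterations of dichotomous spikes and a decision of order 2.*

Since the bound is simultaneous, it holds even if the signals are chosen with full knowledge of the memories and the wiring. For a total activity $\nu$, the suprema of $\Gamma$ over spiking dynamics with one iteration (the value in [1]), two iterations, and three or more are

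$$\epsilon^2\nu\quad<\quad\nu\max\Big(1,\frac{\epsilon^2}{1-\kappa}\Big)\quad<\quad\frac{\nu}{1-\kappa}.$$

The closest earlier work is [1] and its sequels [2, 3]. The first sequel optimizes the signal function in the two-iteration framework, and the second optimizes the firing function in sparsely connected networks. Strong dilution, which removes correlations altogether, was solved in [4]. The view of random dilution as a static synaptic noise is due to Sompolinsky [5].

Cancelling crosstalk by reversed signals appears in the hybrid rule of [1] and in the nonmonotone dynamics of Morita [6] and of Yanai and Amari [7]. Cancelling a residual with a few exceptionally aligned random vectors is also the principle of the encoder in [8]. Bounds over all iterative rules are known for Gaussian estimation problems with a bounded number of iterations and no activity constraint [9]. A counting bound on the activity of spiking networks is given in [10]. Our contribution is the exact optimum under an activity constraint, for binary memories and without a normality assumption.

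Section 2 reduces the problem to one silent neuron, and section 3 explains formula (2). Section 4 constructs the optimal rule. Sections 5 and 6 prove the two upper bounds on performance, and section 7 gives numerical values. Two technical lemmas are proved in the Appendix.

## 2 A single silent neuron: the Bayesian approach

We write $|\cdot|$ for the Euclidean norm, $Z$ for a standard normal variable and $\phi$ for its density.

**Lemma 1** ([1], section 2). *Suppose we observe $X_i$ and variables which, given $\xi_i$, are independent of it and of each other, with laws $N(a_k\xi_i,\sigma_k^2)$. The best probability of guessing $\xi_i$ is $q(\sum_k a_k^2/\sigma_k^2)$. The function $q$ is continuous and increasing, with $q(0)=(1+\epsilon)/2$.*

For every fixed $C_0$, with high probability the memory vectors are *regular*:

$$|\langle x_j,x_l\rangle|\le\sqrt m\log m\quad\text{for all }j\ne l, \tag{4}$$

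$$\Big|\sum_jc_jx_j\Big|^2\le m\log^2 m\,|c|^2\quad\text{whenever } c\text{ has at most }C_0m\text{ nonzero entries}. \tag{5}$$

Hoeffding's inequality gives (4). For (5), an $a\times b$ matrix of independent signs has norm above $C(\sqrt a+\sqrt b+t)$ with probability at most $2e^{-t^2}$ [11, Theorem 4.4.5]. Take $t^2=m\log^{3/2}m$ and sum over the $e^{O(m\log m)}$ supports. We assume regularity from now on.

A *probe* is an extra, independent neuron, labelled 0, which never fires. We write $I_j=I_{0j}$, $W_j=W_{0j}$ and $F=F_0$. Probabilities concerning a probe are computed with the active neurons' vectors and signals held fixed. We prove statements about probes for arbitrary deterministic sequences of such data. By passing to subsequences, they also hold in probability for random data that satisfy the hypotheses in probability.

**Lemma 2.** *With high probability, the similarity is within $o(1)$ of the probability that a probe decides correctly, simultaneously for*

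*(i) all $s^{(1)},\dots,s^{(T)}\in\{0,\pm1\}^N$ with at most $C_0m$ active neurons, for a given function $d$;*

*(ii) all threshold decisions of order $r$ on sets of at most $C_0m$ neurons.*

**Proof:** Fix the active set $S$, of size $L\le C_0m$, and condition on its vectors. The other $N-L$ neurons are then independent probes, and $S$ itself affects the similarity by $o(1)$. There are $e^{o(N)}$ choices of $S$, because $m=o(N)$.

In (i) there are at most $3^{TL}$ choices of signals, so Hoeffding's inequality and a union bound suffice.

In (ii), the decisions classify $2N$ points in at most $2^{2^{r+1}}(2eN/(L+1))^{r(L+1)}=e^{o(N)}$ ways. By the Vapnik–Chervonenkis inequality [12], the probability that some decision deviates by more than $\delta$ is at most $4e^{-(N-L)\delta^2/8}$ times this number. Now sum over $S$. □

The next lemma describes the crosstalk brought in by newly active neurons.

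**Lemma 3.** *Let $\eta_j$ be $O(m)$ independent random vectors in $[-1,1]^m$, with $E\langle e,\eta_j\rangle^2\le C\log m$ for every unit vector $e$. Let $\zeta=\sum_j(\eta_j-E\eta_j)$, and let $w$ be a fixed vector with $|w|=O(m\log m)$. With high probability,*

$$|\zeta|^2=\sum_j|\eta_j|^2+o(m^2),\qquad|\zeta|_\infty\le\sqrt m\log m,\qquad\langle\zeta,w\rangle=o(m^2).$$

**Proof:** We have $|E\eta_j|^2\le C\log m$, so the diagonal terms of $|\zeta|^2$ sum to $\sum|\eta_j|^2+o(m^2)$. The off-diagonal terms are centered, are uncorrelated for distinct pairs, and have variance $O(m\log m)$ each. The variance of $\langle\zeta,w\rangle$ is $O(m^3\log^3m)$. Apply Chebyshev's inequality to these two sums, and Hoeffding's inequality to each coordinate of $\zeta$. □

## 3 The rationale behind the formula

Put $a(c)=\kappa\sum_jc_j\xi_j/m$ and $v(c)=\sum_jc_jy_j$. The field of a probe splits into three parts:

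$$\frac{F(c)}m=a(c)\,\xi_0+\frac\kappa m\langle y_0,v(c)\rangle+\frac1m\sum_jc_j(I_j-\kappa)W_j. \tag{6}$$

The rest of this section is motivation, and the proofs do not use it.

The second term in (6) is *shared* crosstalk, since the vector $v(c)$ is the same for every receiver. The third term is *private* noise, caused by the receiver's own wiring. For randomly chosen active neurons, the two carry fractions $\kappa$ and $1-\kappa$ of the noise variance.

When silent neurons are plentiful, some of them have extreme fields. Such a neuron almost certainly knows its true state, so spikes after the first iteration can be made reliable. Its vector $y_j$ is also unusually well aligned with $v(c)$, so a few reversed spikes can cancel the shared crosstalk of all earlier iterations. What remains is the private noise of every iteration and the shared crosstalk of the last one. This gives (2).

The case $T=2$ can be checked against [1]. As $m/K\to0$, formulas (32), (44) and (46) of that paper become

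$$n^*=n_1+m\,\frac{(\epsilon^*/\epsilon-\kappa b\sqrt{\nu_1})^2}{1/\nu_2+\kappa(1-\kappa)b^2},\qquad b=\bar\Psi'/\bar\Psi_a .$$

By the Cauchy–Schwarz inequality, the maximum over all real $b$ and $|\epsilon^*|\le1$ is $n_1/(1-\kappa)+n_2/\epsilon^2$.

## 4 An optimal activation rule

### 4.1 Tail-censored volleys

Call $c$ *tame* if it has $O(m)$ nonzero entries, all bounded by a constant, and

$$a(c)\to a,\qquad\frac{\kappa|c|^2}m\to p>0,\qquad\frac{\kappa^2|v(c)|^2}{m^2}\to\rho<\infty,\qquad|v(c)|_\infty=o(m).$$

Put $\tau^2=\rho+(1-\kappa)p$ and $h_\beta(u)=\operatorname{Sgn}(u)\mathbf 1\{|u|>\beta\}$, and define

$$P_\beta=P(|a+\tau Z|>\beta),\qquad\epsilon^*(\beta)=\frac{E\,h_\beta(a+\tau Z)}{P_\beta},\qquad b(\beta)=\frac{\phi(\frac{\beta-a}\tau)+\phi(\frac{\beta+a}\tau)}{\tau P_\beta}.$$

The function $b$ is continuous and positive, with $b(0)\le1/\tau$ and $b(\beta)\to\infty$ as $\beta\to\infty$. If $a>0$, then $\epsilon^*(\beta)\to1$.

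**Lemma 4.** *Let $c$ be tame and $\beta\ge0$ fixed. Given $(\xi_0,X_0)$, the variable $F(c)/m$ converges in law to $N(a\xi_0,\tau^2)$. Moreover,*

$$\Big|E\big[y_0\,h_\beta(F(c)/m)\big]-P_\beta\,b(\beta)\,\frac\kappa m\,v(c)\Big|\to0. \tag{7}$$

**Proof:** Write $F(c)/m=a_I\xi_0+\langle y_0,u\rangle$, where $a_I=\sum c_jI_j\xi_j/m$ tends to $a$ in probability, and

$$mu=\kappa v(c)+w,\qquad w=\sum_jc_j(I_j-\kappa)y_j.$$

The diagonal terms of $|w|^2$ sum to $(1-\kappa)pm^2+o(m^2)$. By (4) and (5), the off-diagonal sum and $\langle w,v(c)\rangle$ have variance $O(m^3\log^2m)$. Hoeffding's inequality gives $|w|_\infty=o(m)$. Thus $|u|^2\to\tau^2$ and $|u|_\infty\to0$ in probability, and the central limit theorem in $y_0$ gives the first claim.

For a uniform sign $y$ and a smooth function $g$,

$$E[y\,g(y)]=E\,g'(y)+O(\sup|g''|). \tag{8}$$

Let $h$ be odd and bounded, with two bounded derivatives. Applying (8) to each coordinate of $y_0$ gives

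$$E[y_0h(F/m)\mid I]=u\,E[h'(F/m)\mid I]$$

up to a vector of norm $O(|u|_\infty|u|)$. The left side has bounded norm by Bessel's inequality, and $E|u|^2$ is bounded. We may therefore average over $I$, and obtain

$$E[y_0h(F/m)]=\frac{E[Zh(a+\tau Z)]}\tau\cdot\frac\kappa m\,v(c)+o(1)$$

in norm. By Bessel's inequality again, replacing $h$ by $h_\beta$ changes the left side by at most the $L^2$ norm of $(h-h_\beta)(F/m)$. By the first claim, the limit of this norm can be made arbitrarily small. Finally, $E[Zh_\beta(a+\tau Z)]/\tau=P_\beta b(\beta)$. □

A *volley of size $\lambda$ driven by $c$* uses a preassigned pool of $\lfloor\lambda m/(\kappa P_\beta)\rfloor$ new neurons. Each neuron $j$ of the pool emits $s_j=h_\beta(F_j(c)/m)$.

Suppose $c$ is tame, is supported on earlier pools, and is determined by their vectors, initial states and mutual synapses. Given these data, the new pool consists of independent probes. The law of large numbers, (7), and Lemma 3 with $\eta_j=s_jy_j$ then give

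$$\frac{\kappa|s|^2}m\to\lambda,\qquad a(s)\to\lambda\epsilon^*(\beta),\qquad v(s)=\lambda b(\beta)\,v(c)+\zeta+o(m), \tag{9}$$

with the error measured in norm. The vector $\zeta$ is *fresh*: $\kappa^2|\zeta|^2/m^2\to\kappa\lambda$, $|\zeta|_\infty=o(m)$, and its inner product with each earlier fresh vector is $o(m^2)$.

### 4.2 The hybrid rule: proof of Theorem 1(ii)

Let $A_1=\epsilon/(1-\kappa)$, and $A_k=1/(1-\kappa)$ for $1<k<T$. Fix

$$0<\delta<\min\big(\nu_T,\ A_1\sqrt{(1-\kappa)\nu_1}\big).$$

**First iteration.** A fixed pool of $\lfloor\nu_1m/\kappa\rfloor$ neurons emit their initial states. By Lemma 3, $v(s^{(1)})$ is fresh, and $s^{(1)}$ is tame with $a=\epsilon\nu_1>0$. Choose $\beta$ so that $\epsilon^*(\beta)\ge1-\delta$ for this vector, and let $b=b(\beta)$.

**Middle iterations.** For $1<k<T$, let $s^{(k)}$ be a volley of size $\nu_k$ driven by $s^{(1)}$, with threshold $\beta$. The pools are disjoint, so by (9) every fixed nonzero linear combination of the signal vectors is tame.

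**Last iteration.** Let $s'$ be one more such volley, of size $\nu_T-\delta$. Let $s''$ be a volley of size $\delta$ driven by

$$c^\circ=\sum_{k<T}A_ks^{(k)}+(\nu_T-\delta)\,b\,s^{(1)}.$$

A neuron obtains $F_j(c^\circ)$ as a linear combination of its earlier fields. For $c^\circ$ we have $\tau^2\ge(1-\kappa)A_1^2\nu_1>\delta^2$. The corresponding function $b^\circ$ therefore starts below $1/\delta$, and we choose the threshold $\beta^\circ$ of $s''$ so that $\delta\, b^\circ(\beta^\circ)=1$. The neurons of this volley reverse their signals: $s^{(T)}=s'-s''$.

**Decision.** Let $c=\sum_{k<T}A_ks^{(k)}+s^{(T)}$. The final state is $\operatorname{Sgn}(F_i(c)/m+\gamma_0X_i)$.

By (9), with fresh vectors $\zeta'$ and $\zeta''$,

$$v(s')=(\nu_T-\delta)\,b\,v(s^{(1)})+\zeta'+o(m),\qquad v(s'')=v(c^\circ)+\zeta''+o(m).$$

All earlier shared crosstalk cancels, leaving $v(c)=\zeta'-\zeta''+o(m)$. Hence $c$ is tame with $\rho=\kappa\nu_T$, and

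$$\tau^2=\kappa\nu_T+(1-\kappa)\Big(\sum_{k<T}A_k^2\nu_k+\nu_T\Big)=\Gamma,\qquad a=\Gamma+O(\delta).$$

The $N-O(m)$ neurons outside the pools are independent probes. By Lemma 4, the similarity converges to a limit which tends to $q(\Gamma)$ as $\delta\to0$. Letting $\delta$ decrease slowly enough with $m$ completes the proof. □

The schedule $(\delta,\nu-3\delta,\delta)$, with $\delta\to0$ slowly, proves the last sentence of Theorem 2.

## 5 Optimization over $T$ iterations

We now prove Theorem 1(i). Fix the seed, and write $v_k=v(s^{(k)})$ and $a_k=a(s^{(k)})$. The first signals depend only on $X$, and given $X$ the $\xi_j$ are independent with means $\epsilon X_j$. Hence, with high probability,

$$|a_1|\le\epsilon\nu_1+o(1),\qquad|a_k|\le\nu_k+o(1)\quad(k\ge2). \tag{10}$$

An arbitrary decision function could try to exploit the arithmetic of the integer fields. The next lemma, proved in the Appendix, shows that it can learn at most the product $\chi(x_0)$ of the entries of $x_0$. Let $[z]_R$ be the integer nearest to $z$ that is congruent to $R$ modulo 4.

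**Lemma 5.** *For all $x_0$ outside a set of probability $o(1)$, the law of the probe's fields given $x_0$ is within $o(1)$ in total variation of the law of*

$$\big[\,m\,a_k\xi_0+\kappa\langle y_0,v_k\rangle+m\,G_k\,\big]_{R_k},\qquad k=1,\dots,T.$$

*Here the $G_k\sim N(0,(1-\kappa)\nu_k)$ are independent. The vector $R$ is independent of $G$, and its law depends on $x_0$ only through $\chi(x_0)$.*

We next show that no activation rule can avoid the shared crosstalk of the last iteration.

**Lemma 6.** *With high probability $v_T=\bar v+\zeta$, where*

$$|\bar v|=O(m\log m),\qquad\kappa^2|\zeta|^2/m^2=\kappa\nu_T+o(1),\qquad|\zeta|_\infty\le\sqrt m\log m,$$

*and $\zeta$ has inner product $o(m^2)$ with each of $v_1,\dots,v_{T-1},\bar v$.*

**Proof:** Let $\mathcal F_k$ be generated by $X$, all fields of the first $k$ iterations, and the vectors of the neurons active in those iterations. Call $(X_j,f_j^{(1)},\dots,f_j^{(k)})$ the *record* of neuron $j$.

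Specifying the data in $\mathcal F_k$ fixes $s^{(1)},\dots,s^{(k+1)}$. The event that these data occur is an intersection. One event concerns only the active neurons and their mutual synapses. For each silent $j$, another states that its record, computed from the fixed signals and active vectors, has the specified value. That event involves only $x_j$, $X_j$ and the synapses from active neurons to $j$. These families of variables are independent. So, given $\mathcal F_k$, the silent neurons are independent probes, each conditioned on its own record.

Reveal also the vectors of the neurons active in iteration $k+1$. For a neuron that stays silent, the next field then has the law of a probe's next field given the record. It takes at most $3N^2$ values. Thus, except with probability $3N^{-2}$, the value that occurs has conditional probability at least $N^{-4}$.

It follows that, with high probability, after $T-1$ iterations every silent neuron has a record of probe probability at least $N^{-4T}$. On this event, for every unit vector $e$,

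$$P\big(|\langle e,y_j\rangle|>t\mid\mathcal F_{T-1}\big)\le2N^{4T}e^{-t^2/2},$$

and so $E[\langle e,y_j\rangle^2\mid\mathcal F_{T-1}]\le C\log m$.

Apply Lemma 3, given $\mathcal F_{T-1}$, to the vectors $s_j^{(T)}y_j$ of the $L_T-o(m)$ neurons that first fire in iteration $T$. Then $\bar v=E[v_T\mid\mathcal F_{T-1}]$ and $v_1,\dots,v_{T-1}$ are fixed vectors. Their norms are $O(m\log m)$, by (5) and the bound $|E[y_j\mid\mathcal F_{T-1}]|^2\le C\log m$ for silent $j$. □

**Proof of Theorem 1(i):** By Lemma 2(i), it suffices to bound the success probability of a probe. Let $\mathbf a=(a_1,\dots,a_T)$, and for $\mu\le m$ let $u_\mu=\frac\kappa m(v_{1\mu},\dots,v_{T\mu})$. By Lemma 5, the probability of deciding $+1$ given $(X_0,x_0)$ is

$$\Psi_{X_0,\chi(x_0)}\Big(\xi_0\mathbf a+\sum_\mu y_{0\mu}u_\mu\Big),$$

up to an error that is $o(1)$ in $L^1$. Here $\Psi_{X,\chi}(z)=E\,\psi_{X,\chi}(z+G)$ for some functions $\psi_{X,\chi}$ with values in $[0,1]$. Being Gaussian averages, the $\Psi_{X,\chi}$ have derivatives of order up to three bounded by constants.

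By (5), $\sum_\mu|u_\mu|^2=O(\log^2m)$, so some $\mu$ has $|u_\mu|=o(1)$. Flipping this coordinate of $y_0$ reverses $\chi(x_0)$ and moves the argument of $\Psi$ by $o(1)$. At a cost $o(1)$ in the success probability, we may therefore replace $\Psi_{X,\chi}$ by its average $\Psi_X$ over $\chi$.

Use Lemma 6 to write $u_\mu=w_\mu+z_\mu e_T$, where $z_\mu=\kappa\zeta_\mu/m$ and $e_T$ is the last coordinate vector. Then

$$\sigma^2:=\sum z_\mu^2\to\kappa\nu_T,\qquad\sum z_\mu w_\mu\to0,\qquad|z|_\infty\sum(|w_\mu|^2+z_\mu^2)\to0. \tag{11}$$

For fixed $(\xi_0,X_0)$ and $0\le t\le1$, let

$$H(t)=E\,\Psi_{X_0}\Big(\xi_0\mathbf a+\sum_\mu y_{0\mu}(w_\mu+tz_\mu e_T)+\sigma\sqrt{1-t^2}\,Ze_T\Big).$$

Gaussian integration by parts, followed by (8), gives

$$H'(t)=\sum_\mu z_\mu E[y_{0\mu}\partial_T\Psi]-t\sigma^2E\,\partial_T^2\Psi=\Big\langle\sum_\mu z_\mu w_\mu,\ E\nabla\partial_T\Psi\Big\rangle+O\Big(|z|_\infty\sum_\mu(|w_\mu|^2+z_\mu^2)\Big).$$

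By (11), $H(1)=H(0)+o(1)$. Up to $o(1)$, the probe thus performs like a randomized rule that observes $X_0$ and

$$\xi_0\mathbf a+\sum_\mu y_{0\mu}w_\mu+G+\sigma Ze_T.$$

Revealing $y_0$ can only help such a rule. What is left are independent Gaussian observations, with variances $(1-\kappa)\nu_k$ for $k<T$ and $\nu_T+o(1)$ for $k=T$. Lemma 1 and (10) bound the success probability by $q(\Gamma)+o(1)$. □

## 6 Arbitrarily many iterations

We now prove the upper bound of Theorem 2. The idea is to remove the true memory from the weights and hide it in the wiring. A threshold decision almost never notices the change, and the information in the altered wiring can be computed exactly.

By Lemma 2(ii), it suffices to treat a probe. Adding neurons with coefficient zero, we may take $|S|=L=\lfloor\nu m/\kappa\rfloor$. Let $V_j=\langle y_0,y_j\rangle$, so that $W_j=V_j+\xi_0\xi_j$. The event $B=\{\max_j|V_j|\le\sqrt m\log m\}$ has probability $1-o(1)$. Put $\delta_j=\xi_jV_j/m$ on $B$, and $\delta_j=0$ otherwise. With independent uniform variables $U_j\in[0,1]$, set

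$$I_j=\mathbf 1\{U_j\le\kappa\},\qquad I_j'=\mathbf 1\{U_j\le\kappa(1+\xi_0\delta_j)\},\qquad F'(c)=\sum_jc_jI_j'V_j.$$

This coupling does not depend on $c$.

We have $\operatorname{Cov}(V_j^2,V_l^2)=2(\langle y_j,y_l\rangle^2-m)$. By (4), the covariance matrix of the $V_j^2/m$ has absolute row sums $O(\log^2m)$. Hence, for all $c$,

$$E\Big(\sum_jc_j\big(V_j^2/m-1\big)\Big)^2\le C|c|^2\log^2m. \tag{12}$$

**The information in the altered wiring.** Suppose an observer sees $X_0$, $y_0$ and all the $I_j'$. Given $y_0$, half the log-likelihood ratio of $I'$ between $\xi_0=1$ and $\xi_0=-1$ is

$$\sum_j\frac{\delta_j(I_j'-\kappa)}{1-\kappa}+O\Big(\sum_j|\delta_j|^3\Big).$$

By (12), $\sum\delta_j^2\to\nu/\kappa$ in probability, and also $\max|\delta_j|\to0$. Given $(\xi_0,X_0)$, the displayed variable therefore converges in law to $N(\Gamma_\infty\xi_0,\Gamma_\infty)$, where $\Gamma_\infty=\nu/(1-\kappa)$. The Bayes rule adds $\gamma_0X_0$ and takes the sign, so its success probability tends to $q(\Gamma_\infty)$.

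This observer can compute every $F'(c)$. The bound thus holds for every decision (3) with $F'$ in place of $F$. Since $r$ is fixed, it remains to prove that

$$P\big(\mathbf 1\{F(c)>\theta\}\ne\mathbf 1\{F'(c)>\theta\}\big)\to0\quad\text{uniformly in }c\text{ and }\theta. \tag{13}$$

**The two fields are close.** On $B$, given $x_0$, the difference $F'(c)-F(c)$ has mean $\kappa\xi_0\sum_jc_j\xi_j(V_j^2/m-1)$. Its variance is at most $2\sum_jc_j^2(1+|V_j|^3/m)$. With (12) this gives

$$E\big[(F'(c)-F(c))^2\,\mathbf 1_B\big]\le C\sqrt m\,|c|^2. \tag{14}$$

We also need the field to be rarely near a threshold. This could fail when the synapses with the largest coefficients are missing, which explains the conditioning in the next lemma. Its proof is in the Appendix.

**Lemma 7.** *Uniformly over all $\theta$, all numberings of $S$, and all $c\ne0$ with $|c_1|\ge|c_2|\ge\cdots$,*

$$P\big(|F(c)-\theta|\le m^{0.3}|c|\ \big|\ I_1=1\big)\to0.$$

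To prove (13), order the coefficients by decreasing absolute value and fix an integer $\ell$. Except with probability $(1-\kappa)^\ell+o(1)$, the first index $p$ with $I_p=1$ is at most $\ell$, and $I_j=I_j'$ for all $j\le\ell$. On this event, neither field changes if $c$ is replaced by $c^{(p)}=(c_j\mathbf 1\{j\ge p\})_j$.

If $c^{(p)}=0$, both fields vanish. Otherwise the two comparisons can differ only if

$$|F'(c^{(p)})-F(c^{(p)})|>m^{0.3}|c^{(p)}|,\qquad\text{or}\qquad I_p=1\ \text{ and }\ |F(c^{(p)})-\theta|\le m^{0.3}|c^{(p)}|.$$

For each fixed $p$, both events have probability $o(1)$, by (14) and Lemma 7. Sum over $p\le\ell$, and then let $\ell\to\infty$. This proves (13) and Theorem 2. □

## 7 Numerical results

Tables 5 and 6 of [1] use $\epsilon=0.5$, $\kappa=0.4$ and $n_1=n_2=4m$. The best similarity predicted there is 0.957 when half of the neurons are active in each iteration, and 0.97 when a fifth are. Table 1 gives the low-activity optima for the same $\epsilon$, $\kappa$ and total number of spikes received. They are evaluations of the limiting formulas, not simulations.

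| Dynamics | $n^*/m$ | Similarity |
|---|---|---|
| One iteration | 8 | 0.935 |
| Two equal iterations | 22.7 | 0.993 |
| Two iterations, supremum over schedules | 32 | 0.998 |
| Three or more, supremum over schedules | 53.3 | 0.9999 |

Table 1: Optimal performance for $\epsilon=0.5$, $\kappa=0.4$ and $\nu=8$.

## 8 Discussion

Formula (2) assigns a value to each spike. A spike in the first iteration is discounted by $\epsilon^2$, because its sender knows only the cue. A spike in the last iteration is discounted by $1-\kappa$, because no later spike can cancel its shared crosstalk. The best schedule is therefore a small first iteration, a large second one and a small corrective third.

Two conclusions bear directly on [1]. First, its hybrid principle, in the form of section 4, is optimal in the limit (1). Second, for threshold decisions in this limit, asynchronous updating offers nothing beyond three iterations.

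Several questions remain open. The construction relies on rare fields, so $N/m$ may have to be very large before the optimum is approached, and we have not determined the optimum at fixed $N/m$. Theorem 1 allows any decision function but excludes substantial repeated firing. Theorem 2 allows any firing but assumes threshold decisions. We do not know whether its bound holds for arbitrary local decisions when the number of iterations grows with $m$.

## Appendix A: Proofs of Lemmas 5 and 7

**Proof of Lemma 5:** If $x_0$ and $x_j$ differ in $d_j$ places, then $W_j=m+1-2d_j$ and $(-1)^{d_j}=\chi(x_0)\chi(x_j)$. So $W_j$ modulo 4 depends on $x_0$ only through $\chi(x_0)$.

Suppose first that no neuron fires twice. Given $x_0$, the $T$ fields are independent, and we treat one of them, $f=\sum_js_jI_jW_j$, where $j$ runs over the $L_k$ active neurons. With probability $1-o(1)$,

$$\max_j|W_j|\le\sqrt m\log m,\qquad\sum_jW_j^2=(1+o(1))\,mL_k. \tag{15}$$

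The second statement holds because, by (4), the sum has variance $O(m^3\log^2m)$. The characteristic function $\Lambda$ of $f$ given $x_0$ satisfies

$$|\Lambda(\theta)|\le\exp\Big(-2\kappa(1-\kappa)\sum_j\sin^2(\theta W_j/2)\Big). \tag{16}$$

*Step 1: the weights fill a progression.* Choose a set $J$ of at least $L_k/2$ active neurons with a common value of $\chi(x_j)$, and condition on $\chi(x_0)$. The $W_j$ with $j\in J$ lie in one class modulo 4. Let $\mathcal P$ be the part of this class in $[-\sqrt m,\sqrt m]$, a progression with $\ell\sim\sqrt m/2$ terms. By the de Moivre–Laplace theorem, uniformly for $w\in\mathcal P$,

$$P(W_j=w\mid\chi)\sim p_w:=4(2\pi m)^{-1/2}e^{-w^2/2m}.$$

For distinct $j,l\in J$, the vectors $x_j$ and $x_l$ differ in an even number of places, which is $(1+o(1))m/2$ by (4). The event $W_j=W_l=w$ says that these places contribute 0 to $W_j$ and the others contribute $w$. The two contributions are independent before conditioning on $\chi$, and the event determines $\chi$. Hence

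$$P(W_j=W_l=w\mid\chi)\sim2\cdot\frac4{\pi m}e^{-w^2/m}=p_w^2.$$

Call $w$ *occupied* if $W_j=w$ for at least $c_0\sqrt m$ indices $j$, where $c_0>0$ is a small constant. By Chebyshev's inequality, each $w\in\mathcal P$ is occupied with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ at least nine tenths of $\mathcal P$ is occupied. Fix an $x_0$ for which this and (15) hold.

*Step 2: decay of $\Lambda$.* Let $\vartheta=\operatorname{dist}(2\theta,\pi\mathbb Z)$, assume $\vartheta>0$, and put $g=\min(\lfloor\ell/4\rfloor,\lfloor\pi/(2\vartheta)\rfloor)$. For at least $\ell/2$ values of $w$, both $w$ and $w+4g$ are occupied. For each such pair,

$$\sin^2\frac{\theta w}2+\sin^2\frac{\theta(w+4g)}2\ge\tfrac12\sin^2(g\vartheta)\ge c_1\min(1,m\vartheta^2).$$

Here $c_1$, like $c_2$ below, is a positive constant. Each value lies in at most two pairs, so (16) gives

$$|\Lambda(\theta)|\le\exp\big(-c_2\min(m,\ m^2\vartheta^2)\big). \tag{17}$$

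*Step 3: inversion.* Let $\bar f=E[f\mid x_0]$ and $\sigma_k^2=(1-\kappa)\nu_k$. We claim that for $p\in\{0,1,2,3\}$ and fixed $u$,

$$\Lambda\Big(\frac{p\pi}2+\frac um\Big)=\Lambda\Big(\frac{p\pi}2\Big)\,e^{iu\bar f/m-\sigma_k^2u^2/2}+o(1). \tag{18}$$

For $p=0$ this is the central limit theorem, by (15). For other $p$, consider the indices $j$ with $i^{pW_j}\ne1$. If there are more than $\log m$ of them, both sides are $o(1)$ by (15) and (16). If not, deleting the phases $e^{ius_jW_j/m}$ from their factors changes both $\Lambda(p\pi/2+u/m)$ and $\Lambda(u/m)$ by $O(\log^2m/\sqrt m)$. The left side of (18) is then $\Lambda(p\pi/2)\Lambda(u/m)+o(1)$, which proves the claim.

Apply Fourier inversion, using (17) for dominated convergence. Since $\sum_p\Lambda(p\pi/2)i^{-pz}=4P(f\equiv z\bmod4\mid x_0)$, we obtain

$$m\,P(f=z\mid x_0)=4P(f\equiv z\bmod4\mid x_0)\,\frac1{\sigma_k}\phi\Big(\frac{z-\bar f}{m\sigma_k}\Big)+o(1)$$

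uniformly over integers $z$. The variable $[\bar f+mG_k]_{R_k}$ satisfies the same estimate when $R_k$ has the law of $f$ modulo 4. Both laws are tight at scale $m$ around $\bar f$, so their total variation distance is $o(1)$. By (6), $\bar f=ma_k\xi_0+\kappa\langle y_0,v_k\rangle$.

Finally, suppose $o(m)$ neurons fire repeatedly. Condition on their synapses to the probe, and apply the above to the other neurons. The repeated neurons add to each field an integer whose residue modulo 4 depends on $x_0$ only through $\chi(x_0)$, and which we absorb into $R_k$. With probability $1-o(1)$, this integer is within $o(m)$ of its mean given $x_0$. Shifting $mG_k$ by $o(m)$ costs $o(1)$ in total variation. □

**Proof of Lemma 7:** We split the coefficients into a head and a tail, as is usual for threshold functions [13]. Normalize $|c|=1$, and put $\lambda=m^{0.3}$, $h=\lceil\log m\rceil$ and $t^2=\sum_{j>h}c_j^2$.

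*Case $t\ge m^{-0.1}$.* We use the randomness of the wiring. For independent Bernoulli($\kappa$) variables and real $b_j$, the Kolmogorov–Rogozin inequality [14] gives

$$\sup_\theta P\Big(\Big|\sum b_jI_j-\theta\Big|\le\lambda\Big)\le C_\kappa\Big(\sum\min(b_j^2/\lambda^2,1)\Big)^{-1/2}. \tag{19}$$

Let $\omega_j=\min(c_j^2m/\lambda^2,1)$ and $\Omega=\sum_{j\ge2}\omega_j$. If $\omega_h=1$, then $\Omega\ge h-1$. Otherwise $\Omega\ge t^2m^{0.4}\ge m^{0.2}\ge h-1$ for large $m$.

Each event $|W_j|<h^{-1/4}\sqrt m$ has probability $O(h^{-1/4})$. By Markov's inequality, with probability $1-o(1)$ the indices $j\ge2$ for which it occurs carry at most half of $\Omega$. Then

$$\sum_{j\ge2}\min(c_j^2W_j^2/\lambda^2,1)\ge\frac\Omega{2\sqrt h}\to\infty.$$

Apply (19), given $x_0$, with $b_j=c_jW_j$ for $j\ge2$.

*Case $t<m^{-0.1}$.* We fix the wiring, with $I_1=1$, and use the randomness of $x_0$. By (5), the terms $j>h$ contribute to $F(c)$ a centered variable of variance at most $m^{0.8}\log^2m$. Its absolute value is below $m^{0.45}$ with probability $1-o(1)$.

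The other terms contribute $\langle x_0,u\rangle$, where $u=\sum_{j\le h}c_jI_jx_j$. Since $c_1^2\ge1/(2h)$, inequality (4) gives

$$|u|^2\ge(m-h\sqrt m\log m)\,c_1^2\ge\frac m{4h},\qquad\text{while}\qquad|u|_\infty\le\sqrt h.$$

By the Berry–Esseen theorem, $\langle x_0,u\rangle$ lies within $2m^{0.45}$ of $\theta$ with probability $O\big((m^{0.45}+|u|_\infty)/|u|\big)=o(1)$. □
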